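# How many factors can be active in a locally optimal design? Sharp asymptotic bounds for generalized linear models without intercept

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider first order generalized linear models without intercept on $\{0,1\}^\nu$ in which every regression parameter is at most $-\delta<0$. For large $\delta$, a design with one active factor per run is known to be locally optimal under the Kiefer $\Phi_k$-criteria. We determine how far this sparsity extends to weak effects. Under shape conditions on the intensity function and for each fixed finite $k$, the largest number of active factors in a support point of a locally $\Phi_k$-optimal design, over all $\nu$ and all such parameters, is $(z_3+o(1))/\delta$ as $\delta\to0$. The constant does not depend on $k$. It is about $1.290$ for the Poisson model and $1.945$ for the logistic model. Equal effects are not the extreme case: for them the constants are at most $1$ and about $1.543$.

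## 1. Introduction

In a generalized linear model (GLM) the information carried by an observation depends on the unknown parameters through an intensity function. Designs are therefore commonly optimized at a given parameter value. With $\nu$ binary factors there are $2^\nu$ candidate points, and The General Equivalence Theorem imposes one inequality for each of them. It is useful to know beforehand that only points with few active factors, i.e., few coordinates equal to one, can matter.

Results of this kind are available for strong effects. Idais (2019a, Theorem 6.1) characterized when a design on the coordinate axes is locally $\Phi_k$-optimal in a GLM without intercept. For the Poisson model on $\{0,1\}^\nu$, his Corollary 6.2 shows that this happens exactly when the two largest values of $\exp(\beta_i)$ sum to at most one. For count models with intercept, Graßhoff, Holling and Schwabe (2018) characterized D-optimality of the design with at most one active factor. Kahle, Oelbermann and Schwabe (2016) treated its analogue under interactions, and Idais (2019b) related models with and without intercept. For binary responses see Yang, Mandal and Majumdar (2016).

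At the other extreme, when all effects vanish, D- and A-optimal designs without intercept activate about half of the factors (Huda and Mukerjee, 1988). General rules for discarding candidate points were given by Harman and Pronzato (2007) and Pronzato (2013). These rules start from a trial design, whereas we seek a bound in terms of the effect sizes alone.

The present paper treats the range between the two extremes, for models without intercept with $\beta_i\le-\delta$ for all $i$. One might expect the largest support points to occur when every effect is as weak as allowed. We show that this is false. Adding strong factors, with effects just beyond the threshold for optimality of the axial design, can force about 29% more active factors in the Poisson model and 26% more in the logistic model. We then prove that, for fixed finite $k$ and $\delta\to0$, no parameter point does worse to leading order.

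Section 2 gives the model and the conditions on the intensity. Section 3 collects properties of optimal designs. The construction is in Section 4 and the matching upper bound in Section 5. Section 6 specializes the results to Poisson and logistic models.

## 2. Preliminary

### 2.1. Model specification

The experimental region is $\mathcal X=\{0,1\}^\nu$ and the linear predictor is $x^{\sf T}\beta$. We write $b=-\beta$ and assume $b_i\ge\delta>0$ for all $i$. The intensity is written as
$$u(x,\beta)=1/q(b^{\sf T}x).$$
Thus $q(z)=e^z$ in the Poisson model and $q(z)=2+2\cosh z$ in the logistic model. Our first condition is the following.

**(i)** The function $q$ is twice continuously differentiable on $[0,\infty)$, with $q>0$, $q'\ge0$, and $q''$ positive and nondecreasing.

The functions $q(2z)-2q(z)$ and $zq'(z)-q(z)$ then increase strictly from $-q(0)$ to infinity. Denote their zeros by $z_1$ and $z_2$, respectively, and put
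$$\rho=q'(z_1),\qquad \sigma=q(z_1)/z_1 .$$
The chord of $q$ over $[z_1,2z_1]$ is the line $\sigma z$. Hence $\rho<\sigma$, $z_1<z_2$, and
$$q(z)\le\sigma z\qquad(z_1\le z\le 2z_1).\tag{2.1}$$
The ratio $q(z)/z$ decreases up to $z_2$, where it equals $q'(z_2)$, and increases afterwards.

If $\delta\ge z_1$, convexity gives $\sum_i x_iq(b_i)\le q(b^{\sf T}x)$ on $\mathcal X$. This is the condition of Idais (2019a, Theorem 6.1) for optimality of the axial design.

Next define
$$F(z)=2q(z)-zq'(z)-\rho z .\tag{2.2}$$
We have $F'(z)=q'(z)-zq''(z)-\rho\le q'(0)-\rho<0$ and $F(z_2)=z_2(q'(z_2)-\rho)>0$. So $F$ has a unique zero $z_3$, and $z_3>z_2$. The remaining conditions are:

**(ii)** $q'\le z_3\,q''$ and $q''\le C_0(1+q')$ on $[0,\infty)$, for some constant $C_0$.

**(iii)** $(q(z)-\rho z)/z^2<q''(z_1)/2$ for some $z>0$.

Conditions (i) and (ii) are assumed throughout. Condition (iii) is needed only for the construction. Note that (ii) implies
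$$1+q'(z+t)\le e^{C_0t}\bigl(1+q'(z)\bigr)\qquad(z,t\ge0).\tag{2.3}$$

### 2.2. Optimal designs

A design $\xi$ is a probability measure on $\mathcal X$, with information matrix $M(\xi,\beta)=\sum_x\xi(x)u(x,\beta)xx^{\sf T}$. We fix $0\le k<\infty$. A locally $\Phi_k$-optimal design minimizes $(\nu^{-1}\operatorname{tr}M^{-k}(\xi,\beta))^{1/k}$, which for $k=0$ is read as $\det M(\xi,\beta)^{-1/\nu}$. The optimal information matrix is unique.

By The General Equivalence Theorem (Pukelsheim, 1993, Chapter 7), a design $\xi$ with nonsingular information matrix is optimal if and only if
$$u(x,\beta)\,x^{\sf T}M^{-k-1}(\xi,\beta)\,x\le\operatorname{tr}M^{-k}(\xi,\beta)\tag{2.4}$$
for all $x\in\mathcal X$. Equality then holds on its support.

We denote by $m_k(\delta)$ the largest number of active factors in a support point of a locally $\Phi_k$-optimal design, over all $\nu$ and all $\beta\in(-\infty,-\delta]^\nu$.

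For an optimal design $\xi^*$ we use the notation
$$A=\frac{M^{-k-1}(\xi^*,\beta)}{\operatorname{tr}M^{-k}(\xi^*,\beta)},\qquad Q(x)=x^{\sf T}Ax,\qquad\theta=\frac1{k+1}.$$
Condition (2.4) becomes
$$Q(x)\le q(b^{\sf T}x)\ \text{ on }\mathcal X,\qquad\text{with equality on }\operatorname{supp}(\xi^*).\tag{2.5}$$
Finally, let $w(x)$ be proportional to $\xi^*(x)u(x,\beta)$, scaled so that
$$M:=\sum_xw(x)\,xx^{\sf T}=A^{-\theta}.\tag{2.6}$$

## 3. Properties of locally optimal designs

The first two lemmas come from switching off one factor in a support point. Let $e_j$ be the $j$th unit vector and put $\mu_j=A_{jj}^{-\theta}$.

**Lemma 3.1.** *For every $j$,*
$$(A^\theta)_{jj}\le\mu_j^{-1},\qquad (A^{1-\theta})_{jj}\le A_{jj}\mu_j,\qquad \mu_j\le M_{jj}\le2\mu_j,\tag{3.1}$$
$$\sum_{x:\,x_j=1}w(x)\bigl[q(b^{\sf T}x)-q(b^{\sf T}x-b_j)\bigr]\le2A_{jj}\mu_j .\tag{3.2}$$

*Proof.* The first three inequalities in (3.1) are Jensen's inequality for the spectral measure of $A$ at $e_j$. For a support point with $x_j=1$, (2.5) gives
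$$2(Ax)_j-A_{jj}=Q(x)-Q(x-e_j)\ge q(b^{\sf T}x)-q(b^{\sf T}x-b_j)\ge0.\tag{3.3}$$
Sum over these points with weights $w(x)$. The left side sums to $2(A^{1-\theta})_{jj}-A_{jj}M_{jj}$. This yields both $M_{jj}\le2\mu_j$ and (3.2). ∎

**Lemma 3.2.** *Let $x$ be a support point with set of active factors $S$, and let $z=b^{\sf T}x$. Then*
$$\sum_{i\in S}A_{ii}\le2q(z)-\sum_{i\in S}\bigl[q(z)-q(z-b_i)\bigr].\tag{3.4}$$
*Moreover, $\sum_{i\in S}\min(b_i,1)\le C_1$ for a constant $C_1$ depending only on $q$. In particular, $m_k(\delta)\le C_1/\min(\delta,1)$.*

*Proof.* Summing (3.3) over $j\in S$ gives (3.4).

The second claim is clear if $z<z_3$, so let $z\ge z_3$. By (ii) we have $q\le q(0)+z_3q'$, and so $q'/q$ is bounded away from zero on $[z_3/2,\infty)$. Hence there is $c>0$, depending only on $q$, such that $q(z)-q(z-t)\ge c\,q(z)\min(t,1)$ for $0\le t\le z$. The left side of (3.4) is positive, so $\sum_{i\in S}\min(b_i,1)\le2/c$. ∎

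The next lemma uses the $\pi/2$ form of Grothendieck's inequality (Rietz, 1974; Nesterov, 1998). It states that if $B$ and $X$ are positive semidefinite $d\times d$ matrices and $X_{jj}\le1$ for all $j$, then
$$\operatorname{tr}(BX)\le\frac\pi2\max_{v\in\{-1,1\}^d}v^{\sf T}Bv.\tag{3.5}$$

**Lemma 3.3.** *For every $\eta>0$ there is $p=p(\eta)>0$, depending only on $q$ and $\eta$, with the following property. No random point $h\in\mathcal X$ with $P(h_j=1)\le p$ for all $j$ can satisfy*
$$b^{\sf T}h\le z_1\quad\text{and}\quad Q(h)\ge\sigma\,b^{\sf T}h+\eta\qquad\text{almost surely.}$$

*Proof.* Suppose that $h$ is such a point. Fix an integer $n\ge2\sigma z_1/\eta$ and split $[0,z_1]$ into $n$ equal intervals. Condition on the interval most likely to contain $b^{\sf T}h$, and let $y$ be its right endpoint. After conditioning,
$$P(h_j=1)\le np,\qquad b^{\sf T}h\le y,\qquad Q(h)\ge\sigma y+\eta/2 .$$

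Let $r=\lceil z_1/y\rceil$, so that $r\le n$ and $z_1\le ry\le2z_1$. Take independent copies $h^{(1)},\dots,h^{(r)}$. Let $g^{(l)}$ indicate the factors that are active both in $h^{(l)}$ and in an earlier copy. The coordinatewise maximum of the copies is
$$x=\sum_lh^{(l)}-\sum_lg^{(l)}\in\mathcal X.$$
By (2.5) and (2.1), $Q(x)\le q(ry)\le\sigma ry$. On the other hand,
$$E\,Q\Bigl(\sum_lh^{(l)}\Bigr)=r\,EQ(h)+r(r-1)\,Q(Eh)\ge\sigma ry+\eta/2 .$$

Given $h^{(l)}$, the conditional second moment matrix of $g^{(l)}$ is supported on the active factors of $h^{(l)}$, and its diagonal entries are at most $n^2p$. A sign vector on these factors has the form $v=v^+-v^-$ with $v^\pm\in\mathcal X$ and $v^\pm\le h^{(l)}$. Thus $Q(v)\le2Q(v^+)+2Q(v^-)\le4q(z_1)$, and (3.5) gives $EQ(g^{(l)})\le2\pi q(z_1)n^2p$.

The triangle inequality for the norm $(EQ(\cdot))^{1/2}$ now yields
$$\sqrt{\sigma ry+\eta/2}\le\sqrt{\sigma ry}+n^2\sqrt{2\pi q(z_1)\,p}.$$
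Since $ry\le2z_1$, this is false for sufficiently small $p$. ∎

## 4. Models with one or two effect sizes

We begin with equal effects, where the symmetry argument familiar from weighing designs applies.

**Theorem 4.1.** *Let $\beta_i=-\delta$ for all $i$. If a support point of a locally $\Phi_k$-optimal design has $m\ge2$ active factors, then*
$$\frac{q(m\delta)}m<\frac{q((m-1)\delta)}{m-1},\qquad\text{and hence}\qquad m<1+\frac{z_2}{\delta}.$$

*Proof.* By uniqueness, $M$ is invariant under permutations of the factors. Its common off-diagonal entry is positive because $m\ge2$. So the common off-diagonal entry of $A=M^{-k-1}$ is negative, and $\sum_{i\in S}A_{ii}>Q(x)=q(m\delta)$ at the support point $x$. Now (3.4) gives the first inequality. The second follows because $q(z)/z$ increases on $[z_2,\infty)$. ∎

Next consider $n$ factors with $b_i=\delta$ and $N$ factors with $b_i=y>\delta$. A point has *type* $(t,l)$ if $t$ factors of the first group and $l$ factors of the second are active.

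We shall choose $N/n$ so that almost all the weight goes to type $(1,1)$. Points of that type alone give a singular information matrix, so some other type must occur. The next lemma identifies it.

**Lemma 4.1.** *Let $a,a'>0$ be such that*
$$R(t,l)=q(t\delta+ly)-at-a'l$$
*vanishes at $(1,1)$ and is positive at all other pairs of nonnegative integers. Put $\kappa=(a'/a)^\theta$ and $N=\lceil\kappa n\rceil$. Then, for all large $n$, every locally $\Phi_k$-optimal design has a support point whose type minimizes $R(t,l)/(t-l)^2$ over $t\ne l$.*

*Proof.* Suppose that the claim fails along a sequence $n\to\infty$. By uniqueness, $A$ is invariant under permutations within the groups. Let $a_n$ and $a_n'$ be its eigenvalues on the contrasts within the two groups. At a point of type $(t,l)$,
$$Q(x)=a_nt(1-t/n)+a_n'l(1-l/N)+B_n(t,l).$$
Here $B_n$ is the positive semidefinite quadratic form contributed by the plane spanned by the two group indicators. Applying (2.5) at the unit vectors shows that $a_n$, $a_n'$, $B_n$ and the diagonal entries of $A$ are bounded.

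Let $W_n$ be the measure on types induced by $w/n$. By Lemma 3.2 it is supported on a fixed finite set. Its mass is bounded, because (3.1) gives
$$q(0)\sum_xw(x)\le\operatorname{tr}(AM)=\operatorname{tr}A^{1-\theta}=O(n).$$
Pass to a subsequence along which the set of support types is constant and $(a_n,a_n',B_n,W_n)\to(\bar a,\bar a',B,W)$. Then
$$\bar at+\bar a'l+B(t,l)\le q(t\delta+ly)\tag{4.1}$$
for all types, with equality at the support types.

The eigenvalue of $M$ on the contrasts of the first group is $a_n^{-\theta}=\sum_xw(x)\,t(1-t/n)/(n-1)$, and similarly for the second group. Hence $\bar a,\bar a'>0$ and
$$\bar a^{-\theta}=\int t\,dW,\qquad\kappa\,\bar a'^{-\theta}=\int l\,dW.$$
Furthermore, $n\int B_n\,dW_n$ is a sum of two eigenvalues of $A^{1-\theta}$. It is therefore at most $2(\operatorname{tr}A)^{1-\theta}=o(n)$, and so $\int B\,dW=0$. Integrating (4.1) gives
$$(\bar a-a)\bar a^{-\theta}+\kappa(\bar a'-a')\bar a'^{-\theta}=\int R\,dW .$$

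At $(1,1)$, inequality (4.1) gives $\bar a+\bar a'\le a+a'$. Multiplying this by $a^{-\theta}=\kappa a'^{-\theta}$ and subtracting, we obtain
$$(\bar a-a)(\bar a^{-\theta}-a^{-\theta})+\kappa(\bar a'-a')(\bar a'^{-\theta}-a'^{-\theta})\ge\int R\,dW\ge0 .$$
Both terms on the left are nonpositive. Thus $\bar a=a$ and $\bar a'=a'$, and the nonzero measure $W$ is concentrated at $(1,1)$. It follows that $B(1,1)=0$, i.e., $B(t,l)=\gamma(t-l)^2$ for some $\gamma\ge0$.

Now (4.1) reads $\gamma(t-l)^2\le R(t,l)$, with equality at the support types. Since $M$ is nonsingular, some support type has $t\ne l$. This type is a minimizer, which is a contradiction. ∎

**Theorem 4.2.** *Let conditions (i)–(iii) hold and let $\varepsilon>0$. For all sufficiently small $\delta$ and every $0\le k<\infty$ there are $\nu$ and $\beta\in\{-\delta,\,-z_1-\delta\}^\nu$ such that every locally $\Phi_k$-optimal design at $\beta$ has a support point with more than $(z_3-\varepsilon)/\delta$ active factors.*

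*Proof.* We apply Lemma 4.1 with
$$y=z_1+\delta,\qquad a=\delta q'(y+\delta),\qquad a'=q(y+\delta)-a .$$
Convexity gives $a'\le q(y)$, and $a'>0$ for small $\delta$. Put $\tau=q''(z_1)\delta^2/2$.

*Case $l=1$.* We have $R(1,1)=0$. Taylor's formula at $y+\delta$ gives $R(t,1)\ge\tau(t-1)^2$.

*Case $l\ge2$.* By convexity and $a'\le q(y)$,
$$R(t,l)-R(t,1)\ge s_l:=q(ly)-lq(y).$$
Here $s_1=0$ and $s_2\ge2q''(z_1)z_1\delta$. The second differences of $(s_l)_{l\ge1}$ are at least $q''(z_1)z_1^2$. For $\delta\le z_1$ it follows that
$$s_l\ge q''(z_1)\Bigl[2z_1\delta(l-1)+\tfrac12z_1^2(l-1)(l-2)\Bigr]>\tau(l^2-1).$$
Since $(t-l)^2\le(t-1)^2+l^2-1$, we get $R(t,l)>\tau(t-l)^2$.

*Case $l=0$.* Put $\rho_\delta=q'(z_1+2\delta)$. For small $\delta$ we have $\rho_\delta<q'(z_2)=\min_{z>0} q(z)/z$, so $R(t,0)>0$. For $t\ge1$,
$$\frac{R(t,0)}{t^2}=\delta^2\varphi_\delta(t\delta),\qquad\text{where }\ \varphi_\delta(z)=\frac{q(z)-\rho_\delta z}{z^2}.$$
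We have $-z^3\varphi_\delta'(z)=F(z)-(\rho_\delta-\rho)z$, which is strictly decreasing. So $\varphi_\delta$ decreases up to a unique minimum point and increases afterwards, and this point tends to $z_3$ as $\delta\to0$. By (iii), $\min_{t\ge1}R(t,0)/t^2<\tau$ for small $\delta$.

The three cases verify the hypothesis of Lemma 4.1. They also show that every minimizing type has $l=0$ and $t\delta=z_3+o(1)$. ∎

**Remark.** In this construction the total weight of the large support points tends to zero as $n\to\infty$. The theorem concerns exact optimality and does not assert a large loss of efficiency when these points are excluded.

## 5. Models with arbitrary effect sizes

To obtain an upper bound from (3.4) we need a lower bound on the diagonal of $A$. In the construction above, the weak factors have $A_{ii}\approx\rho\delta$. The next lemma shows that, at any parameter point, few weak factors can fall noticeably below this value.

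**Lemma 5.1.** *Let $0<\eta<\rho/3$ and $L>0$. There is $\delta_0>0$, depending only on $q,k,\eta$ and $L$, such that for $\delta<\delta_0$ fewer than $\eta/\delta$ indices $i$ satisfy*
$$b_i\le L\delta\qquad\text{and}\qquad A_{ii}\le(\rho-3\eta)\delta .$$

*Proof.* Suppose that $I$ is a set of $\lceil\eta/\delta\rceil$ such indices. Put $\eta'=(\sigma-\rho)\eta/q''(z_1)$. With $p(\cdot)$ from Lemma 3.3, fix $K\ge\rho$ so large that
$$2\rho\,q(z_1)\,\eta^{-3}(\rho/K)^\theta\le p(\eta').\tag{5.1}$$
Let $J=\{j:A_{jj}\le K\delta\}$, which contains $I$, and write $\alpha_j=A_{jj}/b_j$. All constants implied by $O(\cdot)$ below depend only on $q,k,\eta$ and $L$.

*Step 1. For small $\delta$, every $j\in J$ has $\alpha_j\le\rho-2\eta$.*

Suppose that $j\in J$ has $\alpha_j>\rho-2\eta$. Then $j\notin I$, $b_j=O(\delta)$, and $(\rho-2\eta)\delta<A_{jj}\le K\delta$.

We first find an index $i\in I$ that is only weakly coupled to $j$. For $0\le t\le1$ we have $A^t\preceq\delta^t(\mathrm{Id}+A/\delta)$. For $T\subseteq I$, (2.5) gives $Q(1_T)=O(1)$. Hence
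$$1_T^{\sf T}A^t1_T=O(\delta^{t-1}),\qquad(A^t)_{jj}=O(\delta^t).$$
Split $I$ according to the sign of $(A^t)_{ij}$ and apply the Cauchy–Schwarz inequality to both parts. This gives $\sum_{i\in I}|(A^t)_{ij}|=O(\delta^{t-1/2})$. By averaging over $I$, there is $i\in I$ with
$$(A^\theta)_{ij}=O(\delta^{\theta+1/2})\qquad\text{and}\qquad(A^{1-\theta})_{ij}=O(\delta^{3/2-\theta}).\tag{5.2}$$

Let $v=e_i-e_j$ and $d=v^{\sf T}Mv$. We have $d\ge2v^{\sf T}g-g^{\sf T}M^{-1}g$ for every vector $g$. Taking $g=\mu_ie_i-\mu_je_j$ and using (3.1) and (5.2), we get
$$d\ge\mu_i+\mu_j+2\mu_i\mu_j(A^\theta)_{ij}\ge\bigl(1-O(\sqrt\delta)\bigr)(\mu_i+\mu_j).\tag{5.3}$$

Now copy coordinate $j$ of a support point $x$ into coordinate $i$, which gives $x'=x+(x_j-x_i)e_i\in\mathcal X$. By (2.5), $Q(x')-Q(x)\le q(b^{\sf T}x')-q(b^{\sf T}x)$. Summing with weights $w(x)$ yields
$$A_{ii}d-2(A^{1-\theta})_{ii}+2(A^{1-\theta})_{ij}\le\sum_xw(x)\bigl[q(b^{\sf T}x')-q(b^{\sf T}x)\bigr].$$
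Divide by $b_i$ and add the corresponding inequality with $i$ and $j$ interchanged.

On the right side, points with $x_i=x_j$ contribute nothing. A point with $x_i=0$, $x_j=1$ and $z=b^{\sf T}x$ contributes $w(x)(f_+-f_-)$, where
$$f_+=\frac{q(z+b_i)-q(z)}{b_i},\qquad f_-=\frac{q(z)-q(z-b_j)}{b_j}.$$
By (2.3), $f_+-f_-\le O(\delta)(1+f_-)$. By (3.1) and (3.2), these contributions total at most $O(\delta)(2\mu_j+2\alpha_j\mu_j)=O(\delta)\mu_j$. In the same way, points with $x_i=1$ and $x_j=0$ contribute at most $O(\delta)\mu_i$.

On the left side we use (3.1), (5.2) and (5.3). The result is
$$(\alpha_i+\alpha_j)(\mu_i+\mu_j)-2\alpha_i\mu_i-2\alpha_j\mu_j\le O(\sqrt\delta)(\mu_i+\mu_j).$$
The left side equals $(\alpha_j-\alpha_i)(\mu_i-\mu_j)$. However,
$$\alpha_j-\alpha_i\ge\eta\qquad\text{and}\qquad\frac{\mu_j}{\mu_i}\le\Bigl(\frac{\rho-3\eta}{\rho-2\eta}\Bigr)^\theta<1 .$$
This is impossible for small $\delta$.

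*Step 2. Switching off all factors in $J$.*

Write each support point as $x=x_J+h$, where $x_J$ retains the coordinates in $J$. Put $s=b^{\sf T}x_J$ and $y=b^{\sf T}h$. By (3.1) and $I\subseteq J$,
$$Z:=\sum_xw(x)\,s=\sum_{j\in J}b_jM_{jj}\ge\eta(\rho\delta)^{-\theta}.\tag{5.4}$$

Let $U$ be the orthogonal matrix that reverses the signs of the coordinates in $J$. The matrices $A$ and $M$ have common eigenvectors and oppositely ordered eigenvalues. The rearrangement inequality for traces therefore gives $\operatorname{tr}(UAUM)\ge\operatorname{tr}(AM)$. Since $Q(x)-Q(Ux)=4x_J^{\sf T}Ah$, this means that $\sum_xw(x)\,x_J^{\sf T}Ah\le0$.

We have $Q(x)-Q(h)=x_J^{\sf T}Ax+x_J^{\sf T}Ah$. Together with (3.1) and Step 1, this gives
$$\sum_xw(x)\bigl[Q(x)-Q(h)\bigr]\le\sum_{j\in J}(A^{1-\theta})_{jj}\le\sum_{j\in J}A_{jj}M_{jj}\le(\rho-2\eta)Z.\tag{5.5}$$

*Step 3. The contradiction.*

Every support point satisfies
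$$Q(x)-Q(h)\ge q(y+s)-q(y)\ge q'(y)s\ge0.$$
Call it *deficient* if $Q(x)-Q(h)<(\rho-\eta)s$. A deficient point has $q'(y)<\rho-\eta$, and therefore $y\le z_1-\eta/q''(z_1)$. Bounding $q$ from below by its tangent at $z_1$, we also obtain
$$Q(h)>q(y+s)-(\rho-\eta)s\ge\sigma y+(\sigma-\rho)(z_1-y)+\eta s .$$
Since $Q(h)\le q(y)\le q(z_1)$, every deficient point satisfies
$$y\le z_1,\qquad Q(h)\ge\sigma y+\eta',\qquad s\le q(z_1)/\eta.\tag{5.6}$$

Let $\Lambda$ be the total $w$-mass of the deficient points. By (5.6), the left side of (5.5) is at least $(\rho-\eta)Z-\rho\,q(z_1)\Lambda/\eta$. With (5.4) we conclude that
$$\Lambda\ge\frac{\eta^3(\rho\delta)^{-\theta}}{\rho\,q(z_1)} .$$

Choose a deficient point at random with probabilities $w(x)/\Lambda$, and consider its part $h$. For $j\in J$ we have $h_j=0$. For $j\notin J$, (3.1) and (5.1) give
$$P(h_j=1)\le\frac{M_{jj}}\Lambda\le\frac{2(K\delta)^{-\theta}}\Lambda\le p(\eta').$$
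In view of (5.6), this contradicts Lemma 3.3. ∎

**Theorem 5.1.** *Consider the first order model without intercept on $\{0,1\}^\nu$ with $\beta_i\le-\delta$ for all $i$, and fix $0\le k<\infty$. Under conditions (i) and (ii),*
$$\limsup_{\delta\to0}\ \delta\,m_k(\delta)\le z_3 .$$
*If (iii) also holds, then $\lim_{\delta\to0}\delta\,m_k(\delta)=z_3$.*

*Proof.* Fix $\varepsilon>0$. Suppose that, for arbitrarily small $\delta$, some optimal design has a support point $x$ whose active set $S$ has size $m$ with
$$\zeta:=(m-1)\delta\ge z_3+\varepsilon.$$
By Lemma 3.2, $m\delta\le C_1$. We bound the two sides of (3.4).

Let $\eta>0$ be small and put $L=C_1/\eta$. For $\delta<1/L$, Lemma 3.2 shows that at most $\eta/\delta$ indices in $S$ have $b_i>L\delta$. For small $\delta$, Lemma 5.1 then gives
$$\sum_{i\in S}A_{ii}\ge(\rho-3\eta)(m\delta-2\eta)\ge\rho\zeta-(3C_1+2\rho)\eta.\tag{5.7}$$

Let $z=b^{\sf T}x$ and $y=z-\delta$, so that $y\ge\zeta$. The function $t\mapsto q(z)-q(z-t)$ is concave. Subject to $b_i\ge\delta$ and $\sum_{i\in S}b_i=z$, the sum on the right of (3.4) is therefore smallest when all but one of the $b_i$ equal $\delta$. Thus
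$$\sum_{i\in S}\bigl[q(z)-q(z-b_i)\bigr]\ge\zeta q'(y)+q(z)-q(\zeta).$$
For small $\delta$, (2.3) gives $q(z)\le q(y)+\delta(1+2q'(y))$. So (3.4) implies
$$\sum_{i\in S}A_{ii}\le q(\zeta)+\delta+\bigl[q(y)-(\zeta-2\delta)q'(y)\bigr].$$
For $\delta\le\varepsilon/2$ we have $\zeta-2\delta\ge z_3$. By (ii) the bracket is then nonincreasing in $y$, so we may replace $y$ by $\zeta$.

Comparing with (5.7) and using that $F$ is decreasing, we obtain
$$F(z_3+\varepsilon)\ge F(\zeta)\ge-(3C_1+2\rho)\eta-\delta\bigl(1+2q'(C_1)\bigr).$$
Letting $\delta\to0$ and then $\eta\to0$ contradicts $F(z_3+\varepsilon)<0$. This proves the first assertion. The second follows from Theorem 4.2. ∎

The theorem shows how far the $2^\nu$ optimality conditions can be reduced by restricting the number of active factors. Let $\mathcal X_m$ be the set of points with at most $m$ active factors.

**Corollary 5.1.** *Assume (i)–(iii), and fix $0\le k<\infty$ and $\varepsilon>0$. For all sufficiently small $\delta$:*

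*(a) If $m\ge(z_3+\varepsilon)/\delta$, then for every $\nu$ and every $\beta\in(-\infty,-\delta]^\nu$, a design with nonsingular information matrix is locally $\Phi_k$-optimal if and only if (2.4) holds on $\mathcal X_m$.*

*(b) If $1\le m\le(z_3-\varepsilon)/\delta$, then for some $\nu$ and $\beta\in(-\infty,-\delta]^\nu$ there is a design that satisfies (2.4) on $\mathcal X_m$ but is not locally $\Phi_k$-optimal.*

*Proof.* *Ad (a).* Necessity is clear. By Theorem 5.1, an optimal design $\xi^*$ is supported on $\mathcal X_m$. If $\xi$ satisfies (2.4) there, the directional derivative of the criterion at $\xi$ towards $\xi^*$ is nonnegative. By convexity, $\xi$ is optimal.

*Ad (b).* Take $\beta$ from Theorem 4.2 and a design that is optimal on the restricted region $\mathcal X_m$. It satisfies (2.4) on $\mathcal X_m$, and by that theorem it is not optimal on $\mathcal X$. ∎

## 6. Poisson and logistic models

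**Corollary 6.1.** *For the Poisson and logistic models without intercept, and for every fixed $0\le k<\infty$, we have $m_k(\delta)=(z_3+o(1))/\delta$ as $\delta\to0$. In the Poisson model, $z_3$ is the positive root of*
$$(2-z)e^z=2z.$$
*In the logistic model it is the positive root of*
$$2+2\cosh z-z\sinh z=z\sqrt{(1+\sqrt5)/2}.$$

*Proof.* Both functions $q$ satisfy (i) and $q'\le q''\le2+q'$. Both have $z_3>z_2\ge1$, so (ii) holds.

In the Poisson model $z_1=\log2$ and $\rho=2$. Condition (iii) holds at $z=1$, since $e-2<1$.

In the logistic model $\cosh z_1=(1+\sqrt5)/2$ and $\rho=2\sqrt{(1+\sqrt5)/2}$. Condition (iii) holds at $z=2$, since $(q(2)-2\rho)/4<1.11<\cosh z_1$.

The claim now follows from Theorem 5.1 and (2.2). ∎

The constants, rounded to three decimals, are as follows.

| Model | $z_1$ (axial threshold) | $z_2$ (bound for equal effects) | $z_3$ (sharp constant) |
|---|---|---|---|
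| Poisson | 0.693 | 1 | 1.290 |
| Logistic | 1.061 | 1.543 | 1.945 |

**Remark.** The effect of adding strong factors is already visible with three active factors. In the Poisson model let $\lambda_{[1]}\ge\lambda_{[2]}\ge\dots$ be the ordered values of $\exp(\beta_i)$. By Idais (2019a, Corollary 6.2), one active factor suffices when $\lambda_{[1]}+\lambda_{[2]}\le1$. For equal effects, Theorem 4.1 shows that two suffice when $\lambda_{[1]}+\lambda_{[2]}+\lambda_{[3]}\le2$.

For unequal effects this natural extension is false. Apply Lemma 4.1 with $e^{-\delta}=2/3$, $e^{-y}=1/2$, $a=1.1$ and $a'=1.9$, so that
$$R(t,l)=(3/2)^t\,2^l-1.1\,t-1.9\,l.$$
We have $R(1,1)=0$ and $R(t,1)\ge(t-1)^2/10$. For $l\ge2$ we have $R(t,l)-R(t,1)\ge(l^2-1)/30$. Thus $R(t,l)\ge(t-l)^2/30$ whenever $l\ge1$. For $l=0$, the ratio $R(t,0)/t^2$ has its unique minimum $1/120$ at $t=3$. Hence, for each finite $k$ and large $n$, every optimal design has a point with three active factors, although $\lambda_{[1]}+\lambda_{[2]}+\lambda_{[3]}=2$.

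**Remark.** The proofs use $\theta>0$, the common sign of the effects and the absence of an intercept. They do not cover E-optimality, effects of mixed sign, or models with intercept.
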